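\documentclass[a4paper]{article}
\usepackage[margin=3.2cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\X}{\mathbb{X}}

\title{Sharp amplitude exponents for small-time bilinear control of Schr\"odinger equations on compact homogeneous spaces, with application to rotating linear molecules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \cite{CP} Chambrion and Pozzoli showed that three electric fields can imprint any phase on a rotating linear molecule, approximately and in an arbitrarily small time $T$. We determine what can be done with fields of amplitude $O(T^{-\alpha})$, for every $\alpha\neq2$. If $2-\frac1k\le\alpha<2-\frac1{k+1}$, the propagators that can be approximated in the strong topology are exactly the multiplications by $e^{i\phi}$, with $\phi$ a real polynomial of degree at most $k$ (a linear form if $k=1$). Every unitary operator can be approximated if and only if $\alpha>2$. Thus, at a fixed and sufficiently fine accuracy, a transfer that changes the probability density takes the minimal time $A^{-1/2+o(1)}$ with fields bounded by $A$. We prove the corresponding classification on every compact connected homogeneous space with an invariant saturating family of potentials. The obstructions hold on every closed connected Riemannian manifold, and each such manifold carries three potentials for which the amplitude $O(T^{-2}\log^2(1/T))$ suffices for every unitary operator.
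\end{abstract}

\section{Introduction}
\subsection{The model}
Let $(M,g)$ be a smooth closed connected Riemannian manifold of dimension $d\geq1$, with gradient $\nabla$ and Laplace--Beltrami operator $\Delta$. We study the equation
\begin{equation}\label{eq:schro}
i\partial_t\psi=\big(-\Delta+V+W_u(t)\big)\psi,\qquad W_u(t):=\sum_{j=1}^mu_j(t)W_j,
\end{equation}
where $V\in L^\infty(M,\R)$ and $W_1,\dots,W_m\in C^\infty(M,\R)$. These assumptions are in force throughout. A control $u\in L^1([0,T],\R^m)$ determines a propagator $\cR_T(u)$, which belongs to the group $\cU$ of unitary operators of $L^2(M,\mathbb C)$. We write $\|\cdot\|$ for the $L^2$ norm, and we call $\|u\|_{L^\infty}$ the \emph{amplitude} of $u$.

Our main example is the rigid linear molecule driven by three orthogonal electric fields. Here $M$ is the unit sphere $S^2\subset\R^3$, and the equation is
\begin{equation}\label{eq:S2}
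i\partial_t\psi=\big(-\Delta_{S^2}+u_1(t)x+u_2(t)y+u_3(t)z\big)\psi .
\end{equation}
Its approximate controllability in large time was proved in \cite{BCS}.

\subsection{Small-time approximate controllability}
Set $\Gamma(f,f'):=g(\nabla f,\nabla f')$. Extending a result of Duca and Nersesyan on tori \cite{DN}, Chambrion and Pozzoli \cite[Theorem 2]{CP} proved that, for $\varphi\in C^\infty(M,\R)$ and constant $u$,
\begin{equation}\label{eq:CP}
e^{-i\delta^{-1/2}\varphi}\,\cR_\delta(u/\delta)\,e^{i\delta^{-1/2}\varphi}\longrightarrow e^{-i\Gamma(\varphi,\varphi)-iW_u}\qquad\text{strongly as }\delta\to0^+.
\end{equation}
They iterated this limit, following the saturation method of Agrachev and Sarychev \cite{AS}. They concluded that \eqref{eq:S2} can be steered from $\psi_0$ arbitrarily close to $e^{i\phi}\psi_0$, for any $\phi\in L^2(S^2,\R)$, in arbitrarily small time \cite[Theorem 3]{CP}.

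Beauchard and Pozzoli \cite{BP1} then showed that the control of phases gives the control of diffeomorphisms, and hence small-time approximate controllability between arbitrary states, on $\mathbb T^d$ and $\R^d$. Earlier examples on $\R^d$ were based on dilations \cite{BP2}. The same property was obtained by Parada \cite{Pa} on compact normal homogeneous spaces, spheres included, and by Buffe, Duca and Parada \cite{BDP} on every closed connected manifold, with finitely many potentials built from a Nash embedding. Nonlinear equations are treated in \cite{BCP,Ne}, and obstructions are given in \cite{BBS}.

These results are qualitative. Their controls come from nested limits, and the statements contain no bound on their size. As is pointed out in the conclusion of \cite{CP}, however, it is the size of the field that limits the validity of the model, and hence the speed of a transfer. Cost estimates exist when the time is free \cite{BCC} and for local controllability in dimension one \cite{BMP}. We know of no earlier result giving the optimal growth of the controls, as $T\to0$, for global approximate control of \eqref{eq:schro}. We formulate the question at the level of propagators.

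\begin{definition}\label{def}
Let $\alpha\ge0$. An operator $U\in\cU$ belongs to $\cU_\alpha$ if, for every $\varepsilon>0$ and every finite set $F\subset L^2(M,\mathbb C)$, there is $C>0$ with the following property: for every sufficiently small $T>0$, some control $u$ satisfies
$$\|u\|_{L^\infty(0,T)}\le CT^{-\alpha},\qquad \|\cR_T(u)\psi-U\psi\|<\varepsilon\quad\forall\psi\in F.$$
The set $\cU_{\log}$ is defined in the same way, with $T^{-2}\log^2(1/T)$ in place of $T^{-\alpha}$.
\end{definition}

Each of these sets is closed in $\cU$ for the strong topology. Each is also stable under products, as one sees by concatenating two controls of duration $T/2$.

\subsection{Main results}
We define finite-dimensional spaces of smooth real functions by
$$\cP_0=\{0\},\qquad \cP_1={\rm span}\{W_1,\dots,W_m\},\qquad \cP_k=\cP_{k-1}+\sum_{j=1}^{k-1}{\rm span}\,\Gamma(\cP_j,\cP_{k-j})\quad(k\ge2).$$
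Their union $\cP_\infty$ is the saturation space of \cite[Section 3]{CP}. We write $e^{i\cP_k}$ for the set of multiplications by $e^{i\phi}$ with $\phi\in\cP_k$. With a control $u$ we associate the functions $S_k(t)\in\cP_k$ given by
$$S_1(t)=-\int_0^tW_u(s)\,ds,\qquad S_k(t)=-\sum_{j=1}^{k-1}\int_0^t\Gamma\big(S_j(s),S_{k-j}(s)\big)\,ds\quad(k\ge2).$$
The first result extends \eqref{eq:CP} to all orders and to time-dependent controls.

\begin{theorem}\label{thm:limit}
For every integer $k\ge0$ there is $C>0$ such that, whenever $\lambda:=T\|u\|_{L^1(0,T)}\le1$ and $\psi_0\in H^2(M,\mathbb C)$,
$$\Big\|\cR_T(u)\psi_0-\exp\Big(i\sum_{j=1}^kS_j(T)\Big)\psi_0\Big\|\le C\Big(T+\lambda+\frac{\lambda^{k+1}}{T}\Big)\|\psi_0\|_{H^2}.$$
\end{theorem}

To recover \eqref{eq:CP}, add $\varphi$ to the potentials, view the two outer factors as limits of short pulses, and take $k=2$. Then $\lambda=O(\delta^{1/2})$, and the convergence has rate $\delta^{1/2}$ on $H^2$. The next result gives obstructions that hold for all potentials.

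\begin{theorem}\label{thm:lower}
\begin{itemize}
\item[(i)] If $k\geq0$ and $\alpha<2-\frac1{k+1}$, then $\cU_\alpha\subset e^{i\cP_k}$. In particular, $\cU_\alpha=\{{\rm Id}\}$ for $\alpha<1$.
\item[(ii)] If $U\in\cU_2$ and $a,b\in L^2(M,\mathbb C)$ satisfy $ab=0$ almost everywhere, then $(Ua)(Ub)=0$ almost everywhere. In particular, $\cU_2\ne\cU$.
\end{itemize}
\end{theorem}

Our main result says that all these thresholds are sharp under the following symmetry assumption, which puts no condition on $V$.
\begin{itemize}
\item[(H)] A compact Lie group $G$ acts transitively on $M$ by isometries. The space $\cP_1$ is $G$-invariant and contains a nonconstant function.
\end{itemize}

\begin{theorem}\label{thm:main}
Assume {\rm(H)}.
\begin{itemize}
\item[(i)] If $k\ge1$ and $2-\frac1k\le\alpha<2-\frac1{k+1}$, then $\cU_\alpha=e^{i\cP_k}$.
\item[(ii)] Assume also that $\cP_\infty$ is dense in $L^2(M,\R)$. Then $\cU_2$ contains $e^{i\phi}$ for every real measurable $\phi$, and $\cU_\alpha=\cU$ if and only if $\alpha>2$.
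\end{itemize}
\end{theorem}

Both assumptions hold for \eqref{eq:S2}, for the trigonometric potentials on $\mathbb T^d$ used in \cite{DN,BP1}, and for the families constructed in \cite{Pa}. Without symmetry, the exponent $2$ is still the threshold for suitably chosen potentials.

\begin{theorem}\label{thm:three}
On every closed connected Riemannian manifold there are three potentials $W_1,W_2,W_3\in C^\infty(M,\R)$ such that $\cU_{\log}=\cU$ for every $V\in L^\infty(M,\R)$.
\end{theorem}

For the molecule we obtain the cost of individual transfers. Given unit vectors $\psi_0,\psi_1$ and $\varepsilon>0$, let
\begin{gather*}
\mathcal C_T=\inf\big\{\|u\|_{L^\infty(0,T)}\ \big|\ \|\cR_T(u)\psi_0-\psi_1\|<\varepsilon\big\},\\
d_k=\inf_{\phi\in\cP_k}\|e^{i\phi}\psi_0-\psi_1\|,\qquad d_\infty=\big\||\psi_0|-|\psi_1|\big\|.
\end{gather*}

\begin{corollary}\label{cor}
For system \eqref{eq:S2} and $k\ge2$, the space $\cP_k$ consists of all real polynomials of degree at most $k$ on $S^2$. Both parts of Theorem \ref{thm:main} apply, and $d_k\downarrow d_\infty$. Moreover, the following bounds hold for small $T$, with positive constants independent of $T$.
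\begin{itemize}
\item[(a)] If $k\ge1$ and $d_k<\varepsilon<d_{k-1}$, then $c\,T^{-2+1/k}\le\mathcal C_T\le C\,T^{-2+1/k}$.
\item[(b)] If $\varepsilon<d_\infty$, then $c\,T^{-2}\le\mathcal C_T\le C_\eta\,T^{-2-\eta}$ for every $\eta>0$.
\end{itemize}
Hence, as $A\to\infty$, the minimal time of the transfer with amplitude at most $A$ is of exact order $A^{-k/(2k-1)}$ in case {\rm(a)}, and equals $A^{-1/2+o(1)}$ in case {\rm(b)}.
\end{corollary}

The upper bounds of Theorem \ref{thm:main} do not come from iterating \eqref{eq:CP}. We truncate the eikonal equation and its transport flow at an arbitrary order, and we show that the truncated system is exactly controllable. Raising the order makes the error as small as needed, and changes the amplitude only by a constant factor. The resulting flows are accurate enough to squeeze the state to the scale $\sqrt T$, where the free evolution disperses it in time $T$.

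\subsection{Structure of the paper}
Sections \ref{sec:limit} and \ref{sec:lower} contain the proofs of Theorems \ref{thm:limit} and \ref{thm:lower}. In Section \ref{sec:sat} we control phases and gradient flows under (H), and prove Theorem \ref{thm:main}(i). Theorems \ref{thm:main}(ii) and \ref{thm:three} are proved in Section \ref{sec:unitary}, and Corollary \ref{cor} in Section \ref{sec:sphere}. The Appendix contains a lemma on generators of the unitary group.

\section{Proof of Theorem \ref{thm:limit}}\label{sec:limit}
A diffeomorphism $\Phi$ acts unitarily by $\cL_\Phi a=|{\rm Jac}\,\Phi^{-1}|^{1/2}\,a\circ\Phi^{-1}$, and $\cL_{\Phi\circ\Psi}=\cL_\Phi\cL_\Psi$. If $\Theta$ is at distance at most $\delta$ from the identity in $C^1$, then
\begin{equation}\label{eq:near}
\|\cL_\Theta a-a\|=\big\|a-|{\rm Jac}\,\Theta|^{1/2}a\circ\Theta\big\|\le C\delta\|a\|_{H^1}.
\end{equation}
Indeed, by unitarity we may assume that $\delta$ is small. The geodesic homotopy from the identity to $\Theta$ then consists of diffeomorphisms with Jacobian $1+O(\delta)$ and has speed $O(\delta)$. Integrating $\nabla a$ along it gives \eqref{eq:near}.

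We use a standard WKB estimate. Approximations of this kind were applied to bilinear control in \cite{BBS,BCP,Ne}.

\begin{lemma}\label{lem:wkb}
Let $S$ be an absolutely continuous map from $[0,T]$ to a finite-dimensional subspace of $C^\infty(M,\R)$, with $S(0)=0$ and $\int_0^T\|\nabla S\|_{C^3}\,dt\le\mu$. Let $\Phi_t$ be the flow of $2\nabla S(t)$, and let $r=\partial_tS+\Gamma(S,S)+W_u$. Then, for $a\in H^2(M,\mathbb C)$,
$$\|\cR_T(u)a-e^{iS(T)}\cL_{\Phi_T}a\|\le CT\|a\|_{H^2}+\|a\|\int_0^T\|r(t)\|_{L^\infty}\,dt,$$
where $C$ depends only on $(M,g)$, $\|V\|_{L^\infty}$ and $\mu$.
\end{lemma}
\begin{proof}
By Gronwall's lemma, $\Phi_t$ and $\Phi_t^{-1}$ are bounded in $C^3$ in terms of $\mu$. Hence $b(t)=\cL_{\Phi_t}a$ satisfies $\|b(t)\|_{H^2}\le C\|a\|_{H^2}$. It solves $\partial_tb+2\Gamma(S,b)+(\Delta S)b=0$, so
$$(i\partial_t+\Delta-V-W_u)(e^{iS}b)=e^{iS}\big(\Delta b-(V+r)b\big).$$
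Duhamel's formula and the unitarity of the propagator give the estimate.
\end{proof}

We now prove Theorem \ref{thm:limit}. For $k=0$, apply Lemma \ref{lem:wkb} with $S=0$ and $r=W_u$. For $k\geq1$, take $S=S_1+\dots+S_k$. Induction on $j$ gives $\|S_j(t)\|_{C^l}\le C_{j,l}\lambda^j/T$ for all $l$. The definition of the $S_j$ gives
$$r=\sum_{j,j'\le k,\ j+j'>k}\Gamma(S_j,S_{j'}),\qquad\text{so that}\qquad\int_0^T\|r\|_{L^\infty}\,dt\le C\lambda^{k+1}/T.$$
Finally, $\int_0^T\|\nabla S\|_{C^3}\,dt\le C\lambda$, so $\Phi_T$ is at distance $O(\lambda)$ from the identity in $C^1$. Lemma \ref{lem:wkb} and \eqref{eq:near} finish the proof.

\section{Proof of Theorem \ref{thm:lower}}\label{sec:lower}
We shall often use that removing $V$ changes $\cR_T(u)$ by at most $T\|V\|_{L^\infty}$ in operator norm, whatever the control.

\begin{proof}[Proof of (i)]
If $\|u\|_{L^\infty}\le CT^{-\alpha}$, then $\lambda\le CT^{2-\alpha}$, so $\lambda\to0$ and $\lambda^{k+1}/T\to0$. By Theorem \ref{thm:limit} and the density of $H^2$, every $U\in\cU_\alpha$ is the strong limit of a sequence $e^{i\phi_n}$ with $\phi_n\in\cP_k$. It remains to show that $e^{i\cP_k}$ is closed.

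Suppose that $t_n=\|\nabla\phi_n\|\to\infty$ along a subsequence. After a further extraction, $\nabla\phi_n/t_n$ converges in $C^\infty$ to a nonzero vector field $Y$. Integration by parts gives $\int e^{i\phi_n}\chi\to0$ for every $\chi\in C_c^\infty(\{Y\ne0\})$. This is impossible, because the functions $e^{i\phi_n}$ converge in $L^2$ to a function of modulus one. Thus $(t_n)$ is bounded. If $1\notin\cP_k$, then $(\phi_n)$ is bounded. If $1\in\cP_k$, it becomes bounded after subtracting multiples of $2\pi$. A limit point $\phi\in\cP_k$ satisfies $U=e^{i\phi}$.
\end{proof}

\begin{proof}[Proof of (ii)]
We may take $V=0$ and $\|a\|=\|b\|=1$. Fix $\varepsilon>0$, and take controls as in Definition \ref{def} for $F=\{a,b\}$. With $h=T$ and $t=hs$, the equation becomes
$$ih\partial_s\psi=(-h^2\Delta+v(s))\psi,\qquad s\in[0,1],$$
where $v(s)=h^2W_u(hs)$ stays in a bounded subset of $\cP_1$ as $h\to0$. Let $p_s(x,\xi)=|\xi|^2+v(s)(x)$, and let ${\rm Op}_h$ be a semiclassical quantization on $M$. We use three standard facts \cite{Zw}, each uniform for $q$ in a bounded subset of $C_c^\infty(T^*M)$:
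\begin{itemize}
\item $\|{\rm Op}_h(q)\|\le\sup|q|+o(1)$;
\item $\frac ih[-h^2\Delta+v(s),{\rm Op}_h(q)]={\rm Op}_h(\{p_s,q\})+O(h)$ in operator norm;
\item $\|{\rm Op}_h(q)\psi-q(\cdot,0)\psi\|\to0$ for each fixed $\psi\in L^2$.
\end{itemize}
Since $ab=0$, there is $q_0\in C_c^\infty(T^*M,[0,1])$ with $\int q_0(\cdot,0)(|a|^2-|b|^2)>1-\varepsilon$. Let $q_s$ be its transport by the Hamiltonian flow of $p_s$, so that $\partial_sq_s+\{p_s,q_s\}=0$. The momentum changes by a bounded amount along this flow. Hence the $q_s$ stay in a bounded subset of $C_c^\infty(T^*M)$ independent of $h$, and $0\le q_s\le1$.

By the second fact, $\langle{\rm Op}_h(q_s)\psi(s),\psi(s)\rangle$ varies by $O(h)$ along any normalized solution. We apply this to the solutions issued from $a$ and $b$, which end within $\varepsilon$ of $Ua$ and $Ub$. The other two facts give
\begin{align*}
1-\varepsilon&\le\int q_1(\cdot,0)\big(|Ua|^2-|Ub|^2\big)+4\varepsilon+o(1)\\
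&\le1-\int\min\big(|Ua|^2,|Ub|^2\big)+4\varepsilon+o(1).
\end{align*}
Letting $h\to0$ and then $\varepsilon\to0$ gives $(Ua)(Ub)=0$. In particular, a unitary operator sending $a,b$ to $(a\pm b)/\sqrt2$ is not in $\cU_2$.
\end{proof}

For Corollary \ref{cor} we also need an obstruction to changes of the modulus.

\begin{lemma}\label{lem:modulus}
Let $\psi_0,\psi_1$ be unit vectors. If $T_n\to0$ and $T_n\|u_n\|_{L^1(0,T_n)}\to0$, then
$$\liminf_n\|\cR_{T_n}(u_n)\psi_0-\psi_1\|\ge\big\||\psi_0|-|\psi_1|\big\|.$$
\end{lemma}
\begin{proof}
We may take $V=0$. For a smooth normalized solution and $f\in C^\infty(M,\R)$,
$$\|\nabla\psi(t)\|\le\|\nabla\psi(0)\|+C\|u\|_{L^1},\qquad\Big|\frac d{dt}\int f|\psi|^2\Big|\le2\|\nabla f\|_{L^\infty}\|\nabla\psi(t)\|.$$
Hence $\rho_n=|\cR_{T_n}(u_n)\psi_0|$ satisfies $\int f\rho_n^2\to\int f|\psi_0|^2$, first for smooth $\psi_0$ and then, by density, for every $\psi_0$. If $\rho$ is a weak limit point of $(\rho_n)$ in $L^2$, lower semicontinuity gives $\int f\rho^2\le\int f|\psi_0|^2$ for $f\ge0$. So $\rho\le|\psi_0|$, and $\limsup\int\rho_n|\psi_1|\le\int|\psi_0||\psi_1|$. The claim follows, since $\|\cR_{T_n}(u_n)\psi_0-\psi_1\|^2\ge2-2\int\rho_n|\psi_1|$.
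\end{proof}

\section{Quantitative control in saturation spaces}\label{sec:sat}
We assume (H) in this section. Each $\cP_j$ is then $G$-invariant.

\subsection{The truncated eikonal system}
Fix an integer $K\ge1$, and let $\lambda$ be a formal variable. We equip $\widetilde\cN=\bigoplus_{j=1}^K\lambda^j\cP_j$ with the commutative, nonassociative product
$$\sigma\diamond\sigma'=\Gamma(\sigma,\sigma')\mod\lambda^{K+1}.$$
Let $\cN$ be the quotient of $\widetilde\cN$ by the elements whose coefficients are constant functions. It inherits the product, the grading by powers of $\lambda$, and the action of $G$. Let $\cV\subset\cN$ be the image of $\bigoplus_{j=1}^K\lambda^j\cP_1$. We need two properties.
\begin{itemize}
\item[(N1)] \emph{The subspace $\cV$ generates the algebra $\cN$.} Indeed, let $l\le j\le K$, $f\in\cP_a$ and $f'\in\cP_{l-a}$ with $1\le a<l$. Then $\lambda^j\Gamma(f,f')=(\lambda^af)\diamond(\lambda^{j-a}f')$. By induction on $l$, the subalgebra generated by $\cV$ contains $\lambda^j\cP_l$ for all $l\le j\le K$.
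\item[(N2)] \emph{Every $w\in\cN$ has zero average over $G$.} Indeed, by transitivity, the average of a function over $G$ is constant.
\end{itemize}

Let $\mathbb A$ be the tensor algebra over the graded vector space $\cN$, modulo the terms of total degree greater than $K$. We denote its product by juxtaposition. Let $\X\subset\mathbb A$ be the connected nilpotent Lie group whose Lie algebra is generated by $\cN$ under the commutator of $\mathbb A$. On $\cN\times\X$ we consider the system
\begin{equation}\label{eq:nil}
\dot\sigma=-\sigma\diamond\sigma-v,\qquad\dot X=X\sigma,\qquad v\in\cV.
\end{equation}
The variable $\sigma$ represents the phase. The variable $X$ records the iterated integrals of $\sigma$, which determine the transport flow up to order $K$.

\begin{proposition}\label{prop:nil}
Any point of $\cN\times\X$ can be steered exactly to any other by a piecewise constant control in \eqref{eq:nil}.
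\end{proposition}

The proof uses the enlargement technique of Jurdjevic and Kupka \cite{JK}. Nilpotent truncations, and the removal of sign obstructions by symmetry, go back to Sussmann \cite{Su}. A transitive action is used to recover both signs of $\Gamma(f,f)$ in \cite[Lemma 3.1]{Pa}.

\begin{proof}
Let $\mathfrak X$ be the finite-dimensional space of vector fields
$$(\sigma,X)\mapsto\big(c\,\sigma\diamond\sigma+\sigma\diamond w_1+w_2,\ X(c'\sigma+w_3)\big),\qquad c,c'\in\R,\quad w_1,w_2,w_3\in\cN.$$
These fields are complete, since their equations can be integrated degree by degree. The fields of \eqref{eq:nil} are $Y_v=Y_0-(v,0)$, where $Y_0=(-\sigma\diamond\sigma,X\sigma)$.

Let $\mathcal A(q)$ be the set reachable from $q$, in any time, with piecewise constant controls. Let $\cK$ be the set of $Y\in\mathfrak X$ such that $e^{tY}(q)\in\overline{\mathcal A(q)}$ for all $q$ and all $t\ge0$. By continuity of flows, $q'\in\overline{\mathcal A(q)}$ implies $\overline{\mathcal A(q')}\subset\overline{\mathcal A(q)}$. Together with the Lie product formula, this shows that $\cK$ is a closed convex cone. If $\pm(w,0)\in\cK$ and $Y\in\cK$, then the field $Y(\sigma+w,X)$ is in $\cK$, because its flow is the conjugate of that of $Y$ by a translation.

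\emph{Step 1: all translations in $\sigma$.} The set $\mathcal D=\{w\in\cN\mid(w,0)\in\cK\}$ is a closed convex cone. It contains $\cV$, since $\mu^{-1}Y_{-\mu v}\to(v,0)$ as $\mu\to+\infty$. It is $G$-invariant, since the action of $G$ on $\cN\times\X$ permutes the fields $Y_v$.

We claim that $\mathcal D$ is a vector space. Otherwise, some linear form would be nonnegative on $\mathcal D$ and positive at some $w\in\mathcal D$. Its average over the orbit of $w$ would be positive, contradicting (N2).

For $w\in\mathcal D$ and $\mu>0$, the cone $\cK$ therefore contains
\begin{equation}\label{eq:shift}
Y_0(\sigma+\mu w,X)=Y_0+\mu Z_w-\mu^2(w\diamond w,0),\qquad Z_w:=(-2\sigma\diamond w,Xw).
\end{equation}
Dividing by $\mu^2$ and letting $\mu\to\infty$ gives $-w\diamond w\in\mathcal D$. By polarization $\mathcal D$ is a subalgebra, and (N1) gives $\mathcal D=\cN$.

\emph{Step 2: density.} We can now add $\mu^2(w\diamond w,0)$ to \eqref{eq:shift}, divide by $\mu$, and let $\mu\to\infty$. Thus $Z_w\in\cK$ for every $w\in\cN$. The time-one flow of $Z_w$ replaces $X$ by $X\exp(w)$. By the Rashevskii--Chow theorem, every element of $\X$ is a finite product of such exponentials. Step 1 then allows any correction of $\sigma$. So $\mathcal A(q)$ is dense for every $q$.

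\emph{Step 3: exactness.} The Lie algebra generated by the $Y_v$ contains $Y_0$ and $(v,0)$ for $v\in\cV$. We have
$$[(w,0),Y_0]=Z_w,\qquad[(w',0),Z_w]=(-2w\diamond w',0).$$
By (N1), it contains $(w,0)$ and $Z_w$ for all $w\in\cN$. The $Z_w$ project to left-invariant fields that generate the Lie algebra of $\X$. Hence the system is bracket generating. By Krener's theorem \cite[Chapter 8]{ASa}, the set of points that can be steered to a given target has nonempty interior. This set meets the dense set $\mathcal A(q)$.
\end{proof}

We now return to \eqref{eq:schro}. Take a trajectory of \eqref{eq:nil} on $[0,\ell]$, $\ell>0$, that starts at $(0,1)$ and has a piecewise constant control. Lift the control to $\bigoplus_j\lambda^j\cP_1$, and solve the first equation of \eqref{eq:nil} in $\widetilde\cN$ with $\sigma(0)=0$. Giving $\lambda$ a value in $(0,1]$ produces functions $\sigma_\lambda(s)\in\cP_K$ and $v_\lambda(s)\in\cP_1$. They are $O(\lambda)$ in every $C^l$ norm, and
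$$\|\partial_s\sigma_\lambda+\Gamma(\sigma_\lambda,\sigma_\lambda)+v_\lambda\|_{L^\infty}\le C\lambda^{K+1}.$$
Let $\Phi^\lambda$ be the flow of $2\nabla\sigma_\lambda(s)$ at time $\ell$. For $h>0$, choose $u$ on $[0,\ell h]$ with $W_u(t)=h^{-2}v_\lambda(t/h)$, using a fixed linear right inverse of $u\mapsto W_u$. Lemma \ref{lem:wkb}, with $S(t)=h^{-1}\sigma_\lambda(t/h)$, gives
\begin{equation}\label{eq:block}
\|u\|_{L^\infty}\le\frac{C\lambda}{h^2},\qquad
\big\|\cR_{\ell h}(u)a-e^{i\sigma_\lambda(\ell)/h}\cL_{\Phi^\lambda}a\big\|\le C\Big(h+\frac{\lambda^{K+1}}h\Big)\|a\|_{H^2}.
\end{equation}
The constant depends on the trajectory, but not on $\lambda$, $h$ or $a$.

\subsection{Control of phases}
We first deal with constant phases.

\begin{lemma}\label{lem:const}
Let $\alpha\ge3/2$ and $U\in\cU$. Suppose that $e^{-i\theta_T}\cR_T(u_T)\to U$ strongly as $T\to0$, where $\theta_T\in\R$ and $\|u_T\|_{L^\infty}\le CT^{-\alpha}$. Then $U\in\cU_\alpha$.
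\end{lemma}
\begin{proof}
Let $e_1,\dots,e_n$ be an $L^2$-orthonormal basis of $\cP_1$. The function $\gamma=\sum_j\Gamma(e_j,e_j)$ does not depend on the basis. It is therefore $G$-invariant, and so it is a positive constant. Fix $\chi\in C_c^\infty((0,1),\R)$ with $\int\chi^2=1$. For $\theta\in[0,2\pi]$, choose the control on $[0,T]$ so that
$$S_1(t)=\Big(\frac{n\theta}{\gamma T}\Big)^{1/2}\sum_{j=1}^n\chi\Big(\frac{nt}T-j+1\Big)e_j.$$
Its amplitude is $O(T^{-3/2})$, and we have $S_1(T)=0$ and $S_2(T)=-\theta$. By Theorem \ref{thm:limit} with $k=2$, it sends $a$ within $CT^{1/2}\|a\|_{H^2}$ of $e^{-i\theta}a$, uniformly in $\theta$. We apply it before $u_T$, with $\theta\equiv\theta_T$ modulo $2\pi$. The resulting propagators, of duration $2T$, converge strongly to $U$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
By Theorem \ref{thm:lower}(i), it suffices to show that $e^{i\phi}\in\cU_{2-1/k}$ for $\phi\in\cP_k$. For $k=1$, take $W_u=-\phi/T$ in Theorem \ref{thm:limit}; this case does not use (H).

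For $k\ge2$, take $K=k$ and a trajectory of \eqref{eq:nil} from $(0,1)$ to $(\lambda^k\phi,1)$. Given a small $T$, let $h=T/\ell$ and $\lambda=h^{1/k}$. Then $\sigma_\lambda(\ell)/h=\phi+\theta_T$ with $\theta_T$ constant, and $\Phi^\lambda$ is at distance $O(\lambda)$ from the identity in $C^1$. By \eqref{eq:block} and \eqref{eq:near},
$$\|u\|_{L^\infty}\le CT^{-2+1/k},\qquad\|\cR_T(u)a-e^{i\theta_T}e^{i\phi}a\|\le CT^{1/k}\|a\|_{H^2}.$$
Since $2-1/k\ge3/2$, Lemma \ref{lem:const} applies.
\end{proof}

\subsection{Control of gradient flows}
Gradient flows were first realized in small time in \cite{BP1}. We need bounds on both the amplitude and the error. We write $e^{t\nabla\phi}$ for the flow of $\nabla\phi$.

\begin{proposition}\label{prop:flow}
Let $\phi\in\cP_\infty$ and $\eta>0$. There is $C>0$ such that, for every small $\tau>0$, some control $u$ on $[0,\tau]$ and some $\theta\in\R$ satisfy
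\begin{equation}\label{eq:flow}
\|u\|_{L^\infty}\le C\tau^{-2-\eta},\qquad\|e^{-i\theta}\cR_\tau(u)a-\cL_{e^{\nabla\phi}}a\|\le C\tau\|a\|_{H^2}\quad\forall a\in H^2.
\end{equation}
\end{proposition}
\begin{proof}
Let $\phi\in\cP_k$ with $k\geq 1$, and fix $K\ge k(2+4/\eta)$. Take a trajectory of \eqref{eq:nil} from $(0,1)$ to $(0,\exp(\lambda^k\phi/2))$. Then $\sigma_\lambda(\ell)$ is a constant function.

We first identify $\Phi^\lambda$. Write $Y_s=2\nabla\sigma_\lambda(s)$, viewed as a derivation, and let $\Phi_s$ be its flow. Iterating the identity $f\circ\Phi_s=f+\int_0^s(Y_{s'}f)\circ\Phi_{s'}\,ds'$ gives, for each smooth $f$,
$$f\circ\Phi^\lambda=\sum_{j=0}^K\int_{0<s_1<\dots<s_j<\ell}Y_{s_1}\cdots Y_{s_j}f\,ds+O_{C^1}(\lambda^{K+1}).$$
On the other hand, $X(\ell)=\sum_{j=0}^K\int_{0<s_1<\dots<s_j<\ell}\sigma(s_1)\cdots\sigma(s_j)\,ds$ in $\mathbb A$. Let $\pi_\lambda$ be the linear map that sends a word $(\lambda^{l_1}f_1)\cdots(\lambda^{l_j}f_j)$ of degree at most $K$ to the differential operator $\lambda^{l_1+\dots+l_j}(2\nabla f_1)\cdots(2\nabla f_j)$. Comparing the two sums, we get
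$$f\circ\Phi^\lambda=\pi_\lambda(X(\ell))f+O_{C^1}(\lambda^{K+1}).$$
The same computation applies to the constant path $\sigma\equiv\lambda^k\phi/2$ on $[0,1]$. This path gives the same element of $\X$, and its flow is $\Psi^\lambda=e^{\lambda^k\nabla\phi}$. We take for $f$ the coordinates of an embedding of $M$. It follows that $(\Psi^\lambda)^{-1}\circ\Phi^\lambda$ is at distance $O(\lambda^{K+1})$ from the identity in $C^1$. By \eqref{eq:near}, the estimate \eqref{eq:block} remains true for $h\le1$ with $\Psi^\lambda$ in place of $\Phi^\lambda$.

Now set
$$n=\lceil\tau^{-\eta/2}\rceil,\qquad\lambda=n^{-1/k},\qquad h=\frac{\tau}{\ell n}.$$
The choice of $K$ gives $\lambda^{K+1}\le n^{-2-4/\eta}\le\tau^2/n^2=\ell^2h^2$. The control in \eqref{eq:block} has duration $\tau/n$ and amplitude at most $C\tau^{-2-\eta}$. Its propagator, multiplied by a constant of modulus one, is a unitary operator $Q$ with
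$$\|Qa-\cL_{\Psi^\lambda}a\|\le Ch\|a\|_{H^2},\qquad\Psi^\lambda=e^{\nabla\phi/n}.$$
We repeat this control $n$ times. The operators $\cL_{e^{t\nabla\phi}}$, $t\in[0,1]$, are uniformly bounded on $H^2$, so
$$\|Q^na-\cL_{e^{\nabla\phi}}a\|\le\sum_{j=0}^{n-1}\big\|(Q-\cL_{\Psi^\lambda})\cL_{e^{(j/n)\nabla\phi}}a\big\|\le Cnh\|a\|_{H^2}\le C\tau\|a\|_{H^2}.\qedhere$$
\end{proof}

\section{Control of the unitary group}\label{sec:unitary}
\subsection{Squeezing}
This subsection does not use (H). We call $\phi\in C^\infty(M,\R)$ \emph{focusing} if it is a Morse function with a single local maximum $p$, and its Hessian at $p$ is $-g_p$. Such functions exist. Indeed, a closed connected manifold carries a Morse function with a single local maximum \cite{Ma}, and the Hessian can be adjusted by composing with a diffeomorphism that fixes $p$.

Let $\phi$ be focusing, and let $B$ be the basin of attraction of $p$ for $\nabla\phi$. Its complement is a finite union of stable manifolds of dimension less than $d$, so it has measure zero. By Sternberg's theorem \cite{St}, a smooth vector field with linear part $-{\rm Id}$ at a zero is smoothly conjugate to its linear part near that zero. Extending the conjugacy by the flow, we obtain a diffeomorphism
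$$\kappa:B\to\R^d,\qquad\kappa\circ e^{t\nabla\phi}=e^{-t}\kappa.$$
After composing with a linear map, we may assume that $d\kappa_p$ is an isometry. We define unitary operators from $L^2(\R^d)$ to $L^2(M)$ by
$$Jb=|{\rm Jac}\,\kappa|^{1/2}\,b\circ\kappa,\qquad J_nb=\cL_{e^{n\nabla\phi}}Jb=J\big(e^{nd/2}b(e^n\cdot)\big).$$
For $b\in C_c^\infty(\R^d)$ and $n\ge0$ we have $\|J_nb\|_{H^2}\le C_be^{2n}$. Let $\Delta_0$ be the Laplacian of $\R^d$.

The idea of speeding up the free evolution by dilations comes from \cite{BP2}, where it is applied on $\R^d$ with a quadratic control potential.

\begin{proposition}\label{prop:squeeze}
Let $\phi$ be focusing and $\eta\ge0$. Suppose that \eqref{eq:flow} can be achieved for $\phi$ and for $-\phi$, for all small $\tau$. Then there are controls $u_T$ and real numbers $\theta_T$ such that
$$\|u_T\|_{L^\infty}\le C\Big(\frac{\log(1/T)}T\Big)^{2+\eta},\qquad e^{-i\theta_T}\cR_T(u_T)\to Je^{i\Delta_0/2}J^{-1}\quad\text{strongly as }T\to0.$$
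If $\theta=0$ in \eqref{eq:flow}, then one can take $\theta_T=0$.
\end{proposition}
\begin{proof}
Let $n$ be the least integer with $3e^{-2n}\le T$, and let $\tau=e^{-2n}/n$. Then $\tau\ge cT/\log(1/T)$. Let $Q_\pm$ be the operators $e^{-i\theta}\cR_\tau(u)$ given by \eqref{eq:flow} for $\pm\phi$. For $b\in C_c^\infty(\R^d)$, telescoping gives
$$\|Q_+^nJb-J_nb\|+\|Q_-^nJ_nb-Jb\|\le C\tau\sum_{j=0}^n\|J_jb\|_{H^2}\le C_b'\,\tau e^{2n}=\frac{C_b'}n.$$
Hence the unitary operators $J_n^{-1}Q_+^nJ$ and $J^{-1}Q_-^nJ_n$ converge strongly to the identity.

On $C_c^\infty(\R^d)$ we can write $J^{-1}\Delta J=\sum a^{jl}\partial_j\partial_l+\sum\beta^j\partial_j+\beta^0$, with smooth coefficients and $a^{jl}(0)=\delta^{jl}$. The self-adjoint operator $H_n=e^{-2n}J_n^{-1}\Delta J_n$ acts on this space as
$$\sum a^{jl}(e^{-n}y)\partial_j\partial_l+e^{-n}\sum\beta^j(e^{-n}y)\partial_j+e^{-2n}\beta^0(e^{-n}y).$$
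Thus $H_nb\to\Delta_0b$ for $b\in C_c^\infty(\R^d)$, and
$$\|(H_n-i)^{-1}(\Delta_0-i)b-b\|\le\|(\Delta_0-H_n)b\|\to0.$$
Since $C_c^\infty(\R^d)$ is a core for $\Delta_0$, we have $H_n\to\Delta_0$ in the strong resolvent sense. By \cite[Theorem VIII.21]{RS}, $e^{iH_n/2}\to e^{i\Delta_0/2}$ strongly. Therefore
$$J^{-1}Q_-^n\exp\big(\tfrac i2e^{-2n}\Delta\big)Q_+^nJ=(J^{-1}Q_-^nJ_n)\,e^{iH_n/2}\,(J_n^{-1}Q_+^nJ)\longrightarrow e^{i\Delta_0/2}$$
strongly. The zero control realizes $\exp(\frac i2e^{-2n}\Delta)$ up to $O(T)$ in norm. The total duration is $2n\tau+e^{-2n}/2\le T$. We spend the remaining time at the beginning, with zero control, which does not change the limit. The amplitude is at most $C\tau^{-2-\eta}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}(ii)}
By part (i), $e^{if}\in\cU_2$ for $f\in\cP_\infty$. Every bounded real measurable function is an almost everywhere limit of elements of $\cP_\infty$. By dominated convergence, $\cU_2$ contains all multiplications by functions of modulus one.

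Next, $\cP_\infty$ is dense in $C^\infty(M,\R)$. Indeed, convolution by a smooth function on $G$ preserves each $\cP_k$ and, by transitivity, maps $L^2(M)$ continuously into $C^\infty(M)$. So the $C^\infty$ closure of $\cP_\infty$ contains the convolutions of all $L^2$ functions, and these approximate every smooth function.

It follows that $\cP_\infty$ contains a focusing function. To see this, take any focusing function, with maximum at $p$. By density, $\cP_\infty$ maps onto the finite-dimensional space of $2$-jets at $p$. We can therefore approximate the given function in $C^2$ by elements of $\cP_\infty$ with the same $2$-jet at $p$. A close approximation is a Morse function with the same number of critical points of each index, so it is focusing.

Let $\alpha>2$ and $0<\eta<\alpha-2$. Propositions \ref{prop:flow} and \ref{prop:squeeze}, together with Lemma \ref{lem:const}, give $Je^{i\Delta_0/2}J^{-1}\in\cU_\alpha$. Lemma \ref{lem:gen} of the Appendix, applied to $J^{-1}\cU_\alpha J$, gives $\cU_\alpha=\cU$. For $\alpha\le2$, Theorem \ref{thm:lower}(ii) gives $\cU_\alpha\ne\cU$.

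\subsection{Proof of Theorem \ref{thm:three}}
Let $\phi$ be focusing, and set $W_1=\phi$ and $W_2=\Gamma(\phi,\phi)$. With these potentials the eikonal equation can be solved exactly, as in the fast-forward method of Masuda and Nakamura \cite{MN}. Take $\chi\in C_c^\infty((0,1),\R)$ with $2\int\chi=\pm1$, and put
$$S(t)=\tau^{-1}\chi(t/\tau)\phi,\qquad u(t)=-\tau^{-2}\big(\chi'(t/\tau),\ \chi(t/\tau)^2,\ 0\big).$$
Then $r=0$ in Lemma \ref{lem:wkb}. So \eqref{eq:flow} holds for $\pm\phi$ with $\eta=0$ and $\theta=0$. Consequently $\cL_{e^{\pm\nabla\phi}}\in\cU_2$, and Proposition \ref{prop:squeeze} gives $Je^{i\Delta_0/2}J^{-1}\in\cU_{\log}$.

The third potential supplies the phases. Let $(f_j)$ be a sequence in $C_c^\infty(\R^d\setminus\{0\},\R)$ that is dense in $L^2(\R^d,\R)$. Choose $r_j>j$ such that $f_j$ is supported in $\Omega_j=\{1/r_j<|y|<r_j\}$. Choose positive integers $n_j$ such that the annuli $e^{-n_j}\Omega_j$ are pairwise disjoint and lie in the unit ball. If $c_j>0$ decreases fast enough, then
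$$w(y)=\sum_jc_jf_j(e^{n_j}y)$$
belongs to $C_c^\infty(\R^d)$. Let $W_3=w\circ\kappa$ on $B$, and $W_3=0$ elsewhere. By Theorem \ref{thm:limit} with $k=1$, we have $e^{iW_3/c_j}\in\cU_1$. Thus $\cU_2$ contains
$$\cL_{e^{-n_j\nabla\phi}}\,e^{iW_3/c_j}\,\cL_{e^{n_j\nabla\phi}}=J\exp\big(ic_j^{-1}w(e^{-n_j}\cdot)\big)J^{-1}.$$
On $\Omega_j$, the function $c_j^{-1}w(e^{-n_j}\cdot)$ equals $f_j$. Every real measurable function on $\R^d$ is the almost everywhere limit of a subsequence of $(f_j)$. Hence $\cU_2$, and therefore $\cU_{\log}$, contains all multiplications by functions of modulus one. Lemma \ref{lem:gen} gives $\cU_{\log}=\cU$.

\section{Example: the 2-dimensional sphere}\label{sec:sphere}
\begin{proof}[Proof of Corollary \ref{cor}]
System \eqref{eq:S2} satisfies (H) with $G=SO(3)$. We first compute $\cP_k$; this is a graded version of \cite[Lemma 7]{CP}. If $f,f'$ are homogeneous polynomials of degrees $j,j'$, Euler's identity gives
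$$\Gamma(f,f')=\nabla_{\R^3}f\cdot\nabla_{\R^3}f'-jj'ff'\qquad\text{on }S^2.$$
So $\cP_k$ consists of polynomials of degree at most $k$. Conversely, $\Gamma(x,x)+\Gamma(y,y)+\Gamma(z,z)=2$, so $1\in\cP_2$. If $f$ is homogeneous of degree $k-1\ge1$, then
$$(k-1)xf=\partial_xf-\Gamma(x,f),$$
and similarly for $y$ and $z$. By induction, $\cP_k$ contains every polynomial of degree at most $k$ when $k\ge2$. In particular $\cP_\infty$ is dense in $L^2(S^2,\R)$. Since $d_\infty$ is the minimum of $\|e^{i\phi}\psi_0-\psi_1\|$ over real measurable $\phi$, we also get $d_k\downarrow d_\infty$.

For the upper bound in (a), choose $\phi\in\cP_k$ with $\|e^{i\phi}\psi_0-\psi_1\|<\varepsilon$, and use $e^{i\phi}\in\cU_{2-1/k}$. For the upper bound in (b), choose $U\in\cU$ with $U\psi_0=\psi_1$, and use $U\in\cU_{2+\eta}$.

Suppose that the lower bound in (a) fails. Then there are times $T_n\to0$ and controls $u_n$ that achieve the accuracy $\varepsilon$ and satisfy $T_n\|u_n\|_{L^1}=o(T_n^{1/k})$. Theorem \ref{thm:limit} at order $k-1$ and the density of $H^2$ give $d_{k-1}\le\varepsilon$, a contradiction. If the lower bound in (b) fails, we get in the same way controls with $T_n\|u_n\|_{L^1}\to0$. Lemma \ref{lem:modulus} then gives $d_\infty\le\varepsilon$, again a contradiction. The statements on the minimal time follow by inverting these bounds.
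\end{proof}

The lower bounds use only the $L^1$ norm of the control. By H\"older's inequality, (a) and (b) therefore hold for the cost in $L^p(0,T)$, $1\le p<\infty$, with all bounds multiplied by $T^{1/p}$. For instance, the least pulse energy $\int_0^T|u|^2$ in case (b) is $T^{-3+o(1)}$.

Finally, consider the transfer of \cite[Corollary 4]{CP}, from the spherical harmonic $Y^j_j$ to $(-1)^jY^j_{-j}$, with $j\ge1$. The two states have the same modulus, which is positive almost everywhere, and their quotient has no continuous extension to the poles. Since $e^{i\cP_k}$ is closed, $d_k>0=d_\infty$ for every $k$. Thus, for each accuracy, an amplitude $O(T^{-\alpha})$ with some $\alpha<2$ suffices, but no single $\alpha<2$ works for all accuracies.

\section{Conclusion}
For a rotating linear molecule, the relation between the duration of a transfer and the field that it requires is governed by the exponents $1,\frac32,\frac53,\frac74,\dots$ and by their limit $2$. Each of these exponents makes one more degree of polynomial phases available, and every unitary operator is available beyond $2$.

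Three questions remain open. We have not determined $\cU_2$ for \eqref{eq:S2}, and in particular we do not know whether $\eta=0$ is possible in Corollary \ref{cor}(b). We have not estimated how the constants depend on the target and on the accuracy. Without (H), we do not know whether every saturating family of potentials attains the threshold $2$.

\appendix
\section{Generating the unitary group by Lie brackets}
The synthesis of unitary maps from phase masks and Fourier transforms is familiar in optics \cite{Mo}. We prove the version that we need.

\begin{lemma}\label{lem:gen}
Let $\mathcal G$ be a set of unitary operators of $L^2(\R^d)$ that is stable under products and strongly closed in the unitary group. If $\mathcal G$ contains $e^{i\Delta_0/2}$ and all multiplications by functions of modulus one, then it is the whole unitary group.
\end{lemma}
\begin{proof}
Let $\mathcal F$ be the unitary Fourier transform. Since
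$$e^{i\Delta_0/2}=e^{-i\pi d/4}\,e^{i|y|^2/2}\,\mathcal F\,e^{i|y|^2/2},$$
the set $\mathcal G$ contains $\mathcal F$ and $\mathcal F^{-1}=\mathcal F^3$. Let $\mathfrak k$ be the set of bounded self-adjoint operators $H$ with $e^{itH}\in\mathcal G$ for all $t\in\R$. By the product and commutator formulas for exponentials, $\mathfrak k$ is a norm-closed real vector space, stable under $i[\cdot,\cdot]$. It contains all bounded real multiplication operators. It also contains $H=\mathcal F^{-1}e^{-|y|^2}\mathcal F$, whose integral kernel $k(y,y')$ is bounded and everywhere positive.

Let $P,P'$ be the multiplications by the indicators of disjoint bounded Borel sets $I,I'$. Then $\mathfrak k$ contains
$$i[P,i[P',H]]=PHP'+P'HP,\qquad i[P,PHP'+P'HP]=i(PHP'-P'HP).$$
These operators are Hilbert--Schmidt. Suppose that a self-adjoint Hilbert--Schmidt operator with kernel $k'$ is orthogonal to all of them. Then $\int_{I\times I'}k\,\overline{k'}=0$ for all such $I,I'$. Hence $k'=0$ almost everywhere off the diagonal, and the operator vanishes.

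So $\mathfrak k$ contains every self-adjoint Hilbert--Schmidt operator. On a given finite set of vectors, any unitary operator agrees with $e^{iH'}$ for some self-adjoint $H'$ of finite rank. Since $\mathcal G$ is strongly closed, the lemma follows.
\end{proof}

\end{document}
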